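# Sharp Limits on Variance Reduction in Single-Server Queues with Abandonment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abandonment smooths the work that a server actually receives. The refined Robust Queueing approximation of You (2026) describes this effect by a variance-reduction function, which is known to lie in $(0,1]$ for diffusions with polynomial drift. We determine how small this function can be for general patience. Among all the limiting diffusions with a given load and idle rate, the one generated by deterministic patience minimizes the effective-input variance at every horizon.

We transfer this bound to the $GI/GI/1{+}GI$ queue, uniformly over all patience distributions and all horizons. Here the standardized interarrival and service laws are fixed, nondegenerate, and have finite third moments, and the idle probability $q$ tends to zero with $(\rho-1)/q$ bounded. In this limit a queue with $\rho\le1$ retains at least one third of the variance of its offered work, and one third is best possible. Under the same moment assumptions, we prove that You's heuristic variance interpolation is asymptotically exact, uniformly in the horizon, in the underloaded and critically loaded regimes. An example shows that this fails at every overloaded scaling.

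**Keywords:** customer abandonment, variance reduction, indices of dispersion, robust queueing, heavy-traffic limits

## 1 Introduction

In a service system with impatient customers, a burst of arrivals lengthens the queue and drives some later customers away. The work that is eventually served, called the *effective input*, can therefore fluctuate less than the work that is offered. Approximations built on variances must account for this difference.

You [15] does so in a Robust Queueing (RQ) approximation for the $GI/GI/1{+}GI$ queue. The method multiplies the input variance by a factor $w_{c,k}(t)$. This factor depends on the horizon $t$, a load index $c$, and the order $k$ at which the patience distribution vanishes at the origin. Proposition 3 of [15] shows that $0<w_{c,k}\le1$. The finite-system formula is a heuristic interpolation between two limits, and Remark 8 of [15] explains why the rest of the patience distribution is left out.

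We ask how far this analysis can be taken. How much variance can an arbitrary patience distribution remove? Where is the interpolation correct? How much is lost by keeping only the behavior at the origin?

### 1.1 Literature Review

**Heavy-traffic limits.** Ward and Glynn [12] and Reed and Ward [11] derive diffusion limits for the virtual waiting time, the latter with a drift that involves the whole patience distribution. Lee, Ward and Ye [8] prove convergence of stationary distributions. For Poisson arrivals, Huang and Gurvich [7] give steady-state bounds that are uniform over families of patience distributions. Convergence of the effective-input variance is proved in [15] at each fixed scaled horizon, for polynomial drift, assuming uniform integrability.

**Output variability.** Williams [14] and Berger and Whitt [2] compute the long-run variances of the regulators of Brownian motion on an interval. The long-run value of our extremal model, including the number $1/3$, goes back to that work. Nazarathy and Weiss [10] show that the output index of dispersion of a balanced $M/M/1/K$ queue tends to $2/3$, the so-called BRAVO effect. Daley, Nazarathy and Wang [5] treat birth–death models with reneging. Whitt and You [13] and Glynn and Wang [6] study departure variances in heavy traffic. We have not found in this literature an extremal theorem over patience distributions at finite horizons, or a limit that is uniform in both patience and horizon.

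**Methods.** We borrow the parametrization of log-concave laws by concave functions from Bobkov [3]. The contraction argument for monotone drifts is standard; see Cépa [4]. So are our uses of time reversal, Lyapunov functions and Poisson's equation. Our killed diffusions are close relatives of the response functions in [15].

### 1.2 Contributions and Organization

The results for the queue require fixed, nondegenerate primitives with finite third moments (Assumption 1).

- **A comparison theorem at every horizon.** For a given idle rate, the diffusion's variance is monotone in a concave profile of its stationary law (Theorem 1). This gives an explicit, attained lower bound (Corollary 1).
- **A sharp bound for the queue.** As $q\to0$ with $(\rho-1)/q$ bounded, the same bound holds uniformly in patience and horizon (Theorems 2 and 3).
- **The limits of the RQ surrogate.** The interpolation in [15] is uniformly exact in the underloaded and critical limits, and can fail at every overloaded scaling (Theorem 4). At $\rho=1$, the patience data it uses determine the long-run variance only up to an asymptotic factor $\sqrt3$ (Proposition 1).

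Section 2 sets up the model. Sections 3 and 4 treat the diffusion and the queue. Section 5 returns to RQ, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 The $GI/GI/1{+}GI$ Model

**Assumption 1.**

1. The arrival process $A$ is a stationary renewal process with interarrival time $U=U^\circ/\rho$. Here $U^\circ>0$ has mean one, variance $c_a^2>0$, and finite third moment.
2. The service times $V_i$ are i.i.d. with mean one, variance $c_s^2>0$, and finite third moment.
3. The patience times $D_i$ are i.i.d. with an arbitrary distribution function $F$ on $[0,\infty)$.
4. These primitives are independent, and $\mathbb P(U>V)>0$. The last condition is automatic for $\rho$ near one.

The laws of $U^\circ$ and $V$ stay fixed, while $\rho$ and $F$ vary. Set $c_x^2=c_a^2+c_s^2$ and $\theta=c_s^2/c_x^2$.

Service is first-come-first-served, and the queue is stationary; see [1]. Let $Z$ be the virtual waiting time and let $T_1<T_2<\cdots$ be the positive arrival times. Put $W_i=Z(T_i-)$ and $\chi_i=\mathbf 1\{D_i>W_i\}$. The offered work, effective input and effective arrivals are

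$$\tilde Y(s)=\sum_{i\le A(s)}V_i,\qquad Y(s)=\sum_{i\le A(s)}V_i\chi_i,\qquad A_0(s)=\sum_{i\le A(s)}\chi_i .$$

If $p$ is the abandonment probability, the idle probability is $q=1-\rho+\rho p$. We study the fraction of variance that survives abandonment,

$$R(s)=\frac{\operatorname{Var}Y(s)}{\operatorname{Var}\tilde Y(s)}.\tag{1}$$

The denominator equals $\rho s\,(I_a(s)+c_s^2)$, where $I_a(s)=\operatorname{Var}A(s)/(\rho s)$ tends to $c_a^2$ as $s\to\infty$.

### 2.2 Review of the Refined Variance Surrogate

In [15], $F(y)=F^\circ(\alpha y)$, where $F^\circ$ has mean one and $F^\circ(x)\sim\beta x^k$ as $x\downarrow0$, with $\beta>0$ and $k\ge1$. Put

$$h=\frac{k}{k+1},\qquad \delta_\alpha=\beta^{1/(k+1)}\Big(\frac{\alpha c_x^2}{2}\Big)^{h},\qquad \tilde c_\alpha=\frac{\rho-1}{\delta_\alpha}.\tag{2}$$

The effective index of dispersion for work, $I_w^{\rm ab}(s)=\operatorname{Var}Y(s)/\mathbb EY(s)$, is approximated there by

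$$I_w^{\rm RQ}(s)=\Big(\frac{I_a(s)}{\rho\vee1}+1-\frac1{\rho\vee1}+c_s^2\Big)\,w_{\tilde c_\alpha,k}\big(2\delta_\alpha^2s/c_x^2\big).\tag{3}$$

The function $w_{c,k}$ is the case $g(x)=x^k$ of the function $w^{c,g}$ defined next.

## 3 A Lower Bound for the Variance-Reduction Function

### 3.1 The Diffusion with General Patience

Call $(c,g)$ *admissible* if $c\in\mathbb R$ and $g:[0,\infty)\to[0,\infty]$ is nondecreasing and right-continuous, with $g(0)<\infty$ and $g(\infty)>c$. Let $\bar x=\sup\{x:g(x)<\infty\}$.

A *stationary solution* is a continuous process $(Z^*,X^*,K^*,L^*)$ with

$$Z^*(t)=Z^*(0)+X^*(t)+ct-K^*(t)+L^*(t)\ge0\tag{4}$$

and the following properties.

- $X^*/\sqrt2$ is a standard Brownian motion independent of $Z^*(0)$.
- $K^*$ and $L^*$ are nondecreasing from zero, and $L^*$ increases only when $Z^*=0$.
- $Z^*$ and the increments of the other components are jointly stationary.
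- For all $x>0$ and $s<t$,

$$\begin{aligned}Z^*<x\text{ on }[s,t]&\implies K^*(t)-K^*(s)\le g(x)(t-s),\\ Z^*>x\text{ on }[s,t]&\implies K^*(t)-K^*(s)\ge g(x)(t-s).\end{aligned}\tag{5}$$

For finite continuous $g$, condition (5) says that $dK^*=g(Z^*)\,dt$. It also allows reflection at $\bar x$, which arises from deterministic patience. Define

$$Y^*=X^*-K^*,\qquad v(t)=\operatorname{Var}Y^*(t),\qquad w^{c,g}(t)=\frac{v(t)}{2t}.$$

Let $\ell$ normalize the probability density

$$\pi(x)=\ell\exp\Big\{cx-\int_0^xg\Big\},\qquad \overline\Pi(x)=\int_x^\infty\pi .\tag{6}$$

The *profile* of $(c,g)$ is the continuous function $J$ on $[0,1]$ with $J(\overline\Pi(x))=\pi(x)/\ell$ for $x<\bar x$. Almost everywhere, $J'(\overline\Pi(x))=(g(x)-c)/\ell$. Hence $J$ is concave, $J(1)=1$, and

$$u\le J(u)\le 1+(c/\ell)(1-u).\tag{7}$$

Conversely, let $J$ be continuous and concave with $u\le J(u)\le1+c(1-u)$. Put $x(u)=\int_u^1dy/J(y)$ and $g(x(u))=c+J'(u-)$, with $g=\infty$ on $[x(0),\infty)$. This pair is admissible, has $\ell=1$, and has profile $J$.

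**Lemma 1.** *Every admissible pair has a stationary solution, unique in law. Its state has density $\pi$, and $\mathbb EL^*(t)=\ell t$. Moreover, $w^{c,g}(t)=w_J(\ell^2t)$, where $w_J$ depends only on the profile, is positive and continuous on $[0,\infty]$, and satisfies*

$$w_J(0)=1,\qquad w_J(\infty)=\int_0^1\frac{u^2}{J(u)^2}\,du.\tag{8}$$

### 3.2 The Comparison Theorem

For $g(x)=x^k$, equation (8) is the long-run formula of [15] in new coordinates. It shows at once that a larger profile has a smaller long-run variance. The next theorem extends this ordering to finite horizons, where there is no such formula.

**Theorem 1 (Comparison).** *If two profiles satisfy $J_0\le J_1$, then $w_{J_0}(t)\ge w_{J_1}(t)$ for every $t$. For any two profiles,*

$$\sup_t|w_{J_0}(t)-w_{J_1}(t)|\le2\int_0^1\Big|\log\frac{J_1(u)}{J_0(u)}\Big|\,du.\tag{9}$$

For $c\ge-1$, let $\underline w_c$ denote $w_J$ for the affine profile $J(u)=1+c(1-u)$.

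**Corollary 1 (Sharp envelope).** *For every admissible pair and every $t>0$,*

$$\underline w_{c/\ell}(\ell^2t)\le w^{c,g}(t)\le1.\tag{10}$$

*The lower bound is attained when $g=0$ on $[0,\bar x)$, and the upper bound when $g$ is constant. If $c\le0$, then $w^{c,g}(t)>1/3$, and this constant cannot be increased.*

*The envelope is explicit. We have $\underline w_{-1}\equiv1$. For $c>-1$, put $r=1+c$ and $\bar x=(\log r)/c$. Let $\omega_j$ be the $j$th positive zero of $\omega\mapsto\sin(\omega\bar x)$, and let $\lambda_j=\omega_j^2+c^2/4$. Then*

$$\underline w_c(t)=\frac{r^2-1-2r\log r}{c^3}+\sum_{j\ge1}\frac{2\omega_j^2\big(r-2(-1)^j\sqrt r\big)}{\bar x\lambda_j^2}\cdot\frac{1-e^{-\lambda_jt}}{\lambda_jt}.\tag{11}$$

*At $c=0$, read $\bar x=1$ and take the first term to be $1/3$.*

## 4 A Lower Bound for the $GI/GI/1{+}GI$ Queue

### 4.1 A Heavy-Traffic Limit That Is Uniform in the Horizon

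Let $I_0=\lim_{s\to\infty}\operatorname{Var}A_0(s)/\mathbb EA_0(s)$ be the long-run index of dispersion of the served customers.

**Theorem 2 (Uniform limit).** *Under Assumption 1, let $\delta_n\to0$ be positive and put $\epsilon_n=2\delta_n/c_x^2$. Suppose that, for an admissible pair $(c,g)$,*

$$\frac{\rho_n-1}{\delta_n}\to c,\qquad \frac{F_n(x/\epsilon_n)}{\delta_n}\to g(x)\tag{12}$$

*at every $x>0$ where $g$ is continuous as a map into $[0,\infty]$. Then $q_n/\delta_n\to\ell$, and*

$$\sup_{s>0}\big|R_n(s)-w^{c,g}(\epsilon_n\delta_ns)\big|\to0,\qquad \frac{I_{0,n}}{c_x^2}\to\theta(1-\theta)+\int_0^1\Big(\frac u{J(u)}-\theta\Big)^2du.\tag{13}$$

### 4.2 The Bound for Arbitrary Patience

When the idle probability is used as the scale, (12) holds along subsequences with no condition on $F_n$. This leads to the main result.

**Theorem 3 (Sharp lower bound).** *Under Assumption 1, fix $M<\infty$ and $\eta>0$. There is $q_0>0$ with the following property. For every $\rho$ and $F$ such that $q\le q_0$ and $c:=(\rho-1)/q\le M$,*

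$$\underline w_c\big(2q^2s/c_x^2\big)-\eta\le R(s)\le1+\eta\qquad\text{for all }s>0.\tag{14}$$

*In particular, $R(s)\ge1/3-\eta$ for all $s$ when $\rho\le1$. For each limiting $c>-1$, a sequence of queues with deterministic patience attains the lower envelope, uniformly in $s$.*

The index $c$ has a direct meaning: $1+c=\rho p/q$ is the ratio of abandoned work to idle time.

Counting customers instead of work gives a different extremal model.

**Corollary 2 (Served customers).** *Under Assumption 1, over all $F$ and all $\rho\le1$,*

$$\liminf_{q\to0}I_0=\frac{c_x^2}{3}\,(1-\theta^3).$$

For exponential primitives this equals $7/12$, which is below the finite-buffer value $2/3$. It is approached when a small fraction of customers share one deadline and the others are far more patient.

## 5 Consequences for Robust Queueing

### 5.1 The Range of Validity of the Interpolation

**Theorem 4.** *Under Assumption 1, fix $F^\circ$ as in Section 2.2. Let $\alpha\downarrow0$ with $\alpha^{-\gamma}(\rho-1)\to c_0\in\mathbb R$, where $\gamma>0$.*

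1. **(Underloaded or critically loaded)** *If $\gamma\ge h$, or if $\gamma<h$ and $c_0<0$, then*
$$\sup_{s>0}\big|I_w^{\rm ab}(s)/I_w^{\rm RQ}(s)-1\big|\to0.$$
2. **(Overloaded)** *If $\gamma<h$, $c_0>0$, and $\mathbb P(U^\circ>y)=(1+y/3)^{-4}$, then for small $\alpha$,*
$$I_w^{\rm ab}(\infty)/I_w^{\rm RQ}(\infty)\ge e^{\tilde c_\alpha/2}\to\infty .$$

Part 2 concerns the relative error of the variance. It does not contradict the overloaded limit for the RQ fixed point in [15], whose leading term does not involve the variance.

### 5.2 The Cost of Using Only Local Patience Information

Theorem 4 keeps the shape $F^\circ$ fixed. When the shape may vary, $(\alpha,k,\beta)$ does not narrow the range in (14).

**Proposition 1.** *Under Assumption 1, fix $k$, $\beta$, and $-1\le c'\le c$. Let $\delta_n\downarrow0$, $\rho_n=1+c\delta_n$, and $\alpha_n=\delta_n^3$. For large $n$ there are smooth patience distributions with bounded density, full support, and parameters $(\alpha_n,k,\beta)$ such that $q_n/\delta_n\to1$ and*

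$$\sup_{s>0}\big|R_n(s)-\underline w_{c'}(2\delta_n^2s/c_x^2)\big|\to0.$$

Take $c=0$. The choices $c'=-1$ and $c'=0$ give $R_n(\infty)\to1$ and $R_n(\infty)\to1/3$. Any formula that sees patience only through $(\alpha,k,\beta)$ therefore errs by a factor of at least $\sqrt3-o(1)$ on one of the two queues. By Theorem 3, the constant estimate $1/\sqrt3$ achieves this factor as $q\to0$.

## 6 Conclusion

For a given load and idle rate, deterministic patience removes the most variance in heavy traffic, and it does so at all horizons at once. Without overload it removes at most two thirds. The interpolation (3) is uniformly correct in the underloaded and critical limits, and that guarantee cannot be extended to the overloaded regime.

Our results for the queue use third moments, whereas [15] assumes only second moments. We do not know whether the extra moment is needed. We also make no claim about (14) when $(\rho-1)/q\to\infty$.

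## Appendix A: Proofs

We write $\operatorname{sd}$ for standard deviation. The positive constants $C$ and $\kappa$ may change from line to line but do not depend on $n$.

### A.1 A Stability Lemma

**Lemma 2.** *Let $(c,g)$ be admissible.*

*(a) A stationary solution is unique in law and is a function of $(Z^*(0),X^*)$.*

*(b) Let càdlàg processes $(Z_n,X_n,K_n,L_n)$ satisfy (4) with $c_n\to c$, together with the second and third properties listed after (4), and let $L_n$ be continuous. Assume the following on bounded time intervals.*

1. *$Z_n(0)$ is tight, $X_n$ converges weakly to $\sqrt2$ times a standard Brownian motion, and the two are asymptotically independent.*
2. *The largest jump of $K_n$ is $o_P(1)$.*
3. *For each $x>0$, the first implication in (5) holds with any real $a>g(x)$ in place of $g(x)$, and the second with any real $a<g(x-)$. Each holds up to an additive $o_P(1)$ error, uniform in $s$ and $t$.*

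*Then a stationary solution exists, and the processes converge weakly to it.*

*Proof.* (a) Take two solutions with the same $X^*$, and mark the second by primes. Near a time at which $Z^*>Z'$, some level $x$ separates the paths. There $dK^*\ge g(x)\,dt\ge dK'$ and $dL^*=0$. Hence $|Z^*-Z'|$ is nonincreasing.

In particular, $Z^*$ on $[0,t]$ is determined by $Z^*(0)$ and $X^*$ on $[0,t]$. It is a semimartingale with quadratic variation $2t$, so its zero set is Lebesgue-null. Since $g$ is finite near zero, $dK^*$ does not charge this set, while $dL^*$ is carried by it. Thus (4) determines the increments of $K^*$ and $L^*$ separately.

Let $E$ be the event that $Z^*$ never vanishes, and let $E_j=\{X^*(j+1)-X^*(j)+c<-y\}$. On $E$, the event $E_j$ forces $Z^*(j)>y$. The $E_j$ are i.i.d., and $E_j$ is independent of $Z^*(j)$. Averaging over $j$ gives

$$\mathbb P(E)\,\mathbb P(E_0)\le\mathbb P(E_0)\,\mathbb P(Z^*(0)>y).$$

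Letting $y\to\infty$ shows that $\mathbb P(E)=0$. Now realize two stationary solutions with the same $X^*$. They have met by the time the upper one vanishes, and they agree afterward. By stationarity their laws coincide.

(b) Work on $[0,T+1]$. Let $\Omega_n(d)$ be the largest oscillation of $X_n(t)+c_nt$ over intervals of length $d$. For $s<t$, Skorokhod's reflection formula gives

$$Z_n(t)\le Z_n(s)+\Omega_n(t-s).\tag{15}$$

For $x<\bar x$, look back to the last time in $[s,t]$ at which $Z_n\ge x$, or to $s$ if there is none. This gives, for a finite $a=a(x)$,

$$Z_n(t)\ge \min\{Z_n(s),x\}-\Omega_n(t-s)-a(t-s)-o_P(1).\tag{16}$$

For $x>\bar x$ and any finite $a$, looking back to the last time at which $Z_n\le x$ gives

$$Z_n(t)\le\max\Big\{x+\sup_{d\le t}\,[\Omega_n(d)-ad],\ Z_n(0)+\Omega_n(t)-at\Big\}+o_P(1).$$

Let $n\to\infty$ and then $a\to\infty$. It follows that $Z_n\le\bar x+o_P(1)$ on $[1,T+1]$, and hence on $[0,T]$ by stationarity. If $\bar x=\infty$, then $\sup_{[0,T]}Z_n$ is tight by (15). In either case, (15) and (16) with $x\uparrow\bar x$ show that $Z_n$ is tight with continuous limits.

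On a sufficiently short interval, with high probability, either $Z_n>0$ throughout or $Z_n$ stays below a level at which $g$ is finite. In the first case $L_n$ is constant, and in the second the increment of $K_n$ is small. Equation (4) controls the remaining process. So $K_n$ and $L_n$ are also tight with continuous limits.

Every limit point satisfies (4) and the first three properties. If its path is below $x$ on $[s,t]$, then it is below some $x'<x$, and condition 3 yields the first implication in (5). The second is symmetric. Part (a) identifies the limit. ∎

### A.2 Proof of Lemma 1

Brownian scaling, $Z^*(t)\mapsto\ell Z^*(t/\ell^2)$, reduces the problem to $\ell=1$ and preserves the profile. Adding the same constant to $c$ and $g$ changes $K^*$ by a linear function. Hence the variance depends only on $J$.

Call $J$ *regular* if it is smooth on $[0,1]$ and $J(0)>0$. Then $\bar x<\infty$, and $g$ extends smoothly from $[0,\bar x)$ to $[0,\bar x]$. Consider the diffusion with generator $\mathcal Lf=f''+(c-g)f'$, reflected at both ends and started from $\pi$. It is a stationary solution, with the upper regulator included in $K^*$.

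Let $H'=\overline\Pi/\pi$, which equals $u/J(u)$ at $u=\overline\Pi(x)$. Then $\mathcal LH=-1$, $H'(0)=1$, and $H'(\bar x)=0$. Itô's formula gives

$$L^*(t)=t+H(Z^*(t))-H(Z^*(0))-\int_0^tH'(Z^*)\,dX^*.$$

By (7), $0\le H'\le1$ and $\overline\Pi(x)\le e^{-x}$. Therefore $\mathbb EL^*(t)=t$, and the fourth moments of $Z^*(t)$ and $L^*(t)$ are bounded uniformly in $J$. Also $\|Z^*(t)-Z^*(0)\|_2\le2$, and $x-H(x)$ is 1-Lipschitz. Since $Y^*(t)=Z^*(t)-Z^*(0)-ct-L^*(t)$, Itô's isometry gives, for every real $a$,

$$\Big|\operatorname{sd}\big(Y^*(t)-aX^*(t)\big)-\sqrt{2t}\,\big\|u/J-a\big\|_{L^2[0,1]}\Big|\le2.\tag{17}$$

For general $J$, let $J_n$ be its $n$th Bernstein polynomial plus $(1-u)/n$, and let $c_n=c+1/n$. Bernstein polynomials preserve concavity, order and affine functions. So $J_n$ is the regular profile of a pair $(c_n,g_n)$, and $J_n\to J$ uniformly.

The quantile functions $\int_u^1dy/J_n(y)$ converge, so $\pi_n\Rightarrow\pi$. If $\tilde g$ is any Helly limit of $g_n$, then $\pi_n(x)\le e^{c_nx}$ converges almost everywhere to $\exp\{cx-\int_0^x\tilde g\}$. This forces $\tilde g=g$. Lemma 2 now gives existence and weak convergence. The fourth-moment bounds give $K^*(t)\in L^2$, $\mathbb EL^*(t)=t$, inequality (17), and

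$$w_{J_n}(t)\to w_J(t).\tag{18}$$

Inequality (17) yields the value of $w_J(\infty)$. Continuity on $(0,\infty)$ follows by dominated convergence. If $v(t)=0$ for some $t>0$, then $v(jt)=0$ for all $j$, contradicting $w_J(\infty)>0$.

Finally, $K^*$ is continuous and nondecreasing with stationary increments. Dominated convergence, with bound $K^*(1)^2$, gives

$$j\,\mathbb EK^*(1/j)^2=\mathbb E\sum_{i=1}^j\Big(K^*\big(\tfrac ij\big)-K^*\big(\tfrac{i-1}j\big)\Big)^2\to0.$$

By monotonicity,

$$\mathbb EK^*(t)^2=o(t)\qquad\text{as }t\downarrow0,\tag{19}$$

and so $w_J(0+)=1$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

We express the Laplace transform of $v$ through two minimization problems. Its derivative with respect to $J$ can then be inverted, and the inverse has a fixed sign.

*Proof of Theorem 1.* The approximation in (18) preserves order and satisfies $u\le J_n\le C$. It therefore suffices to treat regular profiles, with $\ell=1$.

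**Step 1: a variational formula.** The stationary diffusion is reversible. Time reversal on $[0,t]$ changes the sign of $Z^*(t)-Z^*(0)$. It preserves $L^*(t)$, which is the occupation density at zero. The two are thus uncorrelated, and

$$v(t)=\mathbb E\big(Z^*(t)-Z^*(0)\big)^2+\operatorname{Var}L^*(t).\tag{20}$$

Fix $z>0$ and define

$$f_1(x)=z\,\mathbb E_x\int_0^\infty e^{-zt}Z^*(t)\,dt,\qquad f_2(x)=\mathbb E_x\int_0^\infty e^{-zt}\,dL^*(t).$$

They solve $(z-\mathcal L)f_1=zx$ and $(z-\mathcal L)f_2=0$. Their derivatives vanish at both ends, except that $f_2'(0)=-1$.

Multiply the Laplace transforms of the two terms in (20) by $z^2/2$. The first becomes

$$z\int x\,(x-f_1)\,\pi=-\int x\,(\mathcal Lf_1)\,\pi=\int f_1'\,\pi .$$

The Markov property gives $\mathbb EL^*(t)^2=2\int_0^t\mathbb E_0L^*(s)\,ds$, so the second becomes $f_2(0)-1/z$.

Put $\phi=f_1'$ and $\psi=-f_2'$. Differentiating the equations for $f_1$ and $f_2$ gives

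$$\begin{aligned}(z-\mathcal L+g')\phi&=z,&\phi(0)&=0,&\phi(\bar x)&=0,\\ (z-\mathcal L+g')\psi&=0,&\psi(0)&=1,&\psi(\bar x)&=0.\end{aligned}\tag{21}$$

Change variables to $u=\overline\Pi(x)$. If $\eta(u)=\pi(x)f(x)$, then

$$\eta'=-f'-(c-g)f,\qquad J\eta''=(\mathcal L-g')f.\tag{22}$$

Define

$$\mathcal E_z(f)=\min_{\eta\in H_0^1(0,1)}\int_0^1\Big[\Big(f-\frac\eta J\Big)^2+\frac{(\eta')^2}z\Big]du .$$

By (21) and (22), the Euler equation for $f=1$ is solved by $\eta=J\phi$, and that for $f=u/J$ by $\eta=u-J\psi$. Integration by parts gives

$$\mathcal E_z(1)=1-\int_0^1\phi\,du,\qquad \mathcal E_z(u/J)=\frac{(J\psi)'(1)-1}{z}=f_2(0)-\frac1z .$$

Consequently,

$$\frac{z^2}2\int_0^\infty e^{-zt}v(t)\,dt=1-\mathcal E_z(1)+\mathcal E_z(u/J).\tag{23}$$

**Step 2: differentiation.** For $a\in[0,1]$, the profile $J_a=(1-a)J_0+aJ_1$ is regular. Let $v_a$, $\phi_a$ and $\psi_a$ be the associated functions. Both functionals in (23) are coercive quadratics whose coefficients are smooth in $a$. Each minimum can therefore be differentiated with its minimizer held fixed:

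$$\frac{d}{da}\int_0^\infty e^{-zt}v_a(t)\,dt=-4\int_0^1\frac{J_1-J_0}{J_a}\cdot\frac{\phi_a(1-\phi_a)+\psi_a^2}{z^2}\,du.\tag{24}$$

**Step 3: inversion.** Since $J_a$ is concave, $g_a'\ge0$. Start the diffusion at the point corresponding to $u$. Kill it at rate $g_a'$ and on reaching either endpoint. Let $S$ be its lifetime and $E$ the event that it dies by reaching zero. The Feynman–Kac formula for (21) gives

$$\phi_a=1-\mathbb Ee^{-zS},\qquad\psi_a=\mathbb E[e^{-zS};E].$$

Let $(S',E')$ be an independent copy. Then $\phi_a(1-\phi_a)=\mathbb Ee^{-zS}-\mathbb Ee^{-z(S+S')}$. So the last fraction in (24) is the Laplace transform of

$$G_{a,u}(t)=\int_0^t\Big[\mathbb P(S\le s<S+S')+\mathbb P(S+S'\le s,\ E\cap E')\Big]ds .$$

The two events are disjoint, so $0\le G_{a,u}(t)\le t$. The function $G$ is jointly continuous, because it is 1-Lipschitz in $t$ and its transform is continuous in $(a,u)$. Integrating (24) over $a$ and using uniqueness of Laplace transforms gives

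$$w_{J_0}(t)-w_{J_1}(t)=2\int_0^1\!\!\int_0^1\frac{J_1(u)-J_0(u)}{J_a(u)}\cdot\frac{G_{a,u}(t)}t\,da\,du .$$

Both assertions follow, since $\int_0^1|J_1-J_0|/J_a\,da=|\log(J_1/J_0)|$. ∎

*Proof of Corollary 1.* A constant $g$ has profile $J(u)=u$ and a deterministic $K^*$, so $w\equiv1$. If $g=0$ on $[0,\bar x)$, the profile is the upper bound in (7). Theorem 1 now gives (10) and its equality cases.

For (11), take $\ell=1$ and $g=0$ on $[0,\bar x)$, so that $\pi(x)=e^{cx}$ and $\pi(\bar x)=r$. The orthonormal Dirichlet eigenfunctions of $-\mathcal L$ in $L^2(\pi)$ are $e_j(x)=\sqrt{2/\bar x}\,e^{-cx/2}\sin(\omega_jx)$, with eigenvalues $\lambda_j$. By (22),

$$\mathcal E_z(f)=\|f\|^2-\sum_j\frac z{z+\lambda_j}\langle f,e_j\rangle^2 .$$

Inverting (23) gives

$$\underline w_c(t)=\|u/J\|^2+\sum_j\big(\langle1,e_j\rangle^2-\langle u/J,e_j\rangle^2\big)\frac{1-e^{-\lambda_jt}}{\lambda_jt}.$$

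As functions of $x$, both $1$ and $u/J$ satisfy $\mathcal Lf=0$. Their boundary values are $(1,1)$ and $(1,0)$. Green's formula gives

$$\lambda_j\langle f,e_j\rangle=\sqrt{2/\bar x}\;\omega_j\big(f(0)-(-1)^j\sqrt r\,f(\bar x)\big).$$

Together with the elementary integral (8), this proves (11).

At $c=0$, the series consists of a positive decreasing sequence with weights $3,-1,3,-1,\dots$. Hence $\underline w_0(t)>1/3=\underline w_0(\infty)$. For $c\le0$, Theorem 1 gives $\underline w_{c/\ell}\ge\underline w_0$. ∎

### A.4 The Embedded Chain

Put $U_i=T_{i+1}-T_i$ and $\xi_i=V_i\chi_i-U_i$. Then $W_{i+1}=W_i+\xi_i+\iota_i$, where $\iota_i=(W_i+\xi_i)^-$ is the idle time between arrivals $i$ and $i+1$. The drift

$$m(y)=\mathbb E[\xi_i\mid W_i=y]=1-1/\rho-F(y)$$

is nonincreasing, and $|\xi_i|\le U_i+V_i$. Write $\mathbb P^0$ and $\mathbb E^0$ for the stationary law of this chain and its expectation. Then $\mathbb E^0\iota=q/\rho$ and $\mathbb E^0F(W)=p$.

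Martingales below refer to the filtration $\mathcal F_i$ generated by $Z(0)$, $T_1$ and $(U_j,V_j,D_j)_{j\le i}$. Note that $\{i\le A(s)\}\in\mathcal F_{i-1}$.

For $a>0$, define $f$ on $\mathbb R$ by $f(a)=0$ and $f'(y)=-\min\{1,(1-y/a)^+\}$. Then $0\le f\le a/2$ on $[0,\infty)$, and $f(W_i+\xi_i)=f(W_{i+1})+\iota_i$. Taylor's formula gives

$$\iota_i=f(W_i)-f(W_{i+1})+f'(W_i)\xi_i+\varrho_i,\qquad0\le\varrho_i\le\min\{|\xi_i|,\ \xi_i^2/a\}.\tag{25}$$

We have $f'(y)m(y)\le m(a)^-$ for $y\ge0$. Taking expectations, for $\rho$ near one,

$$q/\rho\le m(a)^-+C/a.\tag{26}$$

### A.5 Proof of Theorem 2

Suppress $n$ and take it large. By (12), there are $0<x_0<x_1$ such that

$$m\le C\epsilon,\qquad m(x_0/\epsilon)\ge-C\epsilon,\qquad m(x_1/\epsilon)\le-\kappa\epsilon.\tag{27}$$

Let $N=1/(\epsilon\delta)$, let $K=\tilde Y-Y$, and let $L$ be the cumulative idle time. Define $\hat Z(t)=\epsilon Z(Nt)$, and define $\hat K$ and $\hat L$ likewise. Put $\hat X(t)=\epsilon(\tilde Y(Nt)-\rho Nt)$ and $\hat Y=\hat X-\hat K$. These processes satisfy (4) with drift $(\rho-1)/\delta$. Moreover,

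$$R(Nt)=\frac{\operatorname{Var}\hat Y(t)}{\operatorname{Var}\hat X(t)},\qquad \operatorname{Var}\hat X(t)=2\rho t\,\frac{I_a(Nt)+c_s^2}{c_x^2}.$$

For the first limit in (13), it suffices to prove $R(Nt_n)\to w^{c,g}(t)$ whenever $t_n\to t\in[0,\infty]$.

**Step 1: stationary moments.** We use [9, Theorem 14.3.7]. It states that if a positive recurrent chain satisfies $P\Phi\le\Phi-\Phi_1+\Phi_2$, with all three functions finite and nonnegative, then $\mathbb E^0\Phi_1\le\mathbb E^0\Phi_2$.

Fix $x\ge x_1$ and let $y=(W-x/\epsilon)^+$. Its next value satisfies $y'\le(y+\xi)^+$, so

$$y'^2\le y^2+2y\xi+\xi^2,\qquad y'^3\le y^3+3y^2\xi+3y\xi^2+|\xi|^3 .$$

Write $M_j(x)=\mathbb E^0[((\epsilon W-x)^+)^j]$. By (27), $M_1(x)\le C$ and $M_2(x)\le CM_1(x)+C\epsilon$, with $C$ independent of $x$. Taking $x=x_1$ gives $\mathbb E^0(\epsilon W)^2\le C$. Hence $M_1(x)\le C/x$ and $M_2(x)\le C/x+C\epsilon$, so $(\epsilon W)^2$ is uniformly integrable.

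Palm inversion and the independence of $U$ give $\mathbb P(Z(0)>y)\le\mathbb P^0(W+V>y)$. Thus $\hat Z(0)^2$ is uniformly integrable too.

**Step 2: horizons with $0<t<\infty$.** We verify the conditions of Lemma 2(b). The functional central limit theorem for renewal-reward processes gives the limit of $\hat X$. This process depends on the past only through the tight variable $T_1$, so it is asymptotically independent of $\hat Z(0)$. The jumps of $\hat K$ are bounded by those of $\hat X$.

For condition 3, write $D_i=F^{-1}(\upsilon_i)$ with $\upsilon_i$ uniform. While $\hat Z<x$, only customers with $\upsilon_i\le F(x/\epsilon)$ can abandon. While $\hat Z>x$, all of them do. For fixed $a\ge0$, the nondecreasing process

$$\epsilon\sum_{i\le A(Nt)}V_i\mathbf 1\{\upsilon_i\le a\delta\}$$

has mean $\rho at$ and variance $O(\epsilon)$. It therefore converges to $at$ locally uniformly in probability. Together with (12), this proves condition 3. Hence

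$$(\hat Z,\hat X,\hat K,\hat L)\Rightarrow(Z^*,X^*,K^*,L^*).$$

Next sum (25) with $a=x_0/\epsilon$. By (27), the conditional mean of $f'(W_i)\xi_i+\varrho_i$ is at most $C\epsilon$. So

$$L(s)\le T_1+\frac a2+C\epsilon A(s)+\sum_{i\le A(s)}d_i',$$

where the $d_i'$ are martingale differences with bounded conditional third absolute moments. By the Burkholder–Rosenthal inequality, the last sum has third absolute moment at most $C\,\mathbb E[A(s)^{3/2}]$. Also $\mathbb EA(s)^3\le C(1+s)^3$ and $\mathbb ET_1^2=\rho\,\mathbb EU^3/3\le C$. It follows that $\hat L(t)^2$ is uniformly integrable.

So is $\hat X(t_n)^2$, because its mean converges to that of its weak limit. By (4) and monotonicity, so is $\hat K(t_n)^2$. We conclude that $q/\delta=\mathbb E\hat L(1)\to\ell$ and $R(Nt_n)\to w^{c,g}(t)$.

**Step 3: short horizons.** The process $\hat K$ has nonnegative stationary increments, so $t\mapsto\mathbb E\hat K(t)^2$ is superadditive. For $t\le T$ this gives

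$$\frac{\mathbb E\hat K(t)^2}{t}\le\frac{2\,\mathbb E\hat K(T)^2}{T}.$$

By Step 2 and (19), the right side vanishes as $n\to\infty$ and then $T\downarrow0$. Since $\operatorname{Var}\hat X(t)\ge\kappa t$, we obtain $R(Nt_n)\to1$ when $t_n\to0$.

**Step 4: the time to empty.** Start the chain at $W_1=y$ and let $\sigma=\min\{i\ge1:W_{i+1}=0\}$. We claim that

$$\epsilon^2\,\mathbb E_y\sigma\le C(1+\epsilon y).\tag{28}$$

For $\Lambda\ge1$, let $\varphi(0)=0$ and $\varphi'(x)=e^{-\Lambda x}$ on $[-1,x_1+1]$. Extend $\varphi'$ continuously by constants, so that $\varphi$ is concave and Lipschitz.

If $x=\epsilon W\ge x_1$, concavity and (27) give $\mathbb E\varphi(x+\epsilon\xi)-\varphi(x)\le-\kappa\epsilon^2$. If $0\le x\le x_1$, use instead

$$\varphi(x+d)-\varphi(x)\le\varphi'(x)\Big(d-\frac\Lambda4d^2\,\mathbf 1\{|d|\le1/(2\Lambda)\}\Big).$$

The conditional second moment of $\xi$ is at least $\operatorname{Var}U$, and $|\xi|\le U+V$. For large $n$ the drift is therefore at most $\varphi'(x)\epsilon^2(C-\Lambda c_a^2/8)$. Fixing $\Lambda$ large makes the drift at most $-\kappa\epsilon^2$ everywhere.

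Apply optional stopping to $\varphi(\epsilon(y+\xi_1+\dots+\xi_i))$ at $\sigma\wedge j$. The undershoot below zero is at most $U_{\sigma\wedge j}$. By Wald's identity for $\sum U_i^2$,

$$\mathbb E_yU_{\sigma\wedge j}\le\big(\mathbb EU^2\cdot\mathbb E_y(\sigma\wedge j)\big)^{1/2}.\tag{29}$$

Thus $\nu=\epsilon^2\mathbb E_y(\sigma\wedge j)$ satisfies $\kappa\nu\le\epsilon y+C\sqrt\nu$. Letting $j\to\infty$ proves (28).

**Step 5: long horizons.** Let $\zeta_i=V_i\chi_i-(1-q)U_i$, so that $\mathbb E^0\zeta=0$. Define

$$Q(y)=\mathbb E_y\sum_{i\le\sigma}\zeta_i=-y-\mathbb E_y\iota_\sigma+\frac q\rho\,\mathbb E_y\sigma .$$

By (28), (29) and $q=O(\epsilon)$, we have $\epsilon|Q(y)|\le C(1+\epsilon y)$. The regenerative cycle formula gives $Q(0)=0$. Conditioning on one step then shows that

$$d_i=\zeta_i+Q(W_{i+1})-Q(W_i)$$

are martingale differences. They are square integrable by Step 1. Summing them gives

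$$Y(s)-(1-q)s=\sum_{i\le A(s)}d_i+\Psi(s)-\Psi(0),\tag{30}$$

where $\Psi(s)=(1-q)(T_{A(s)+1}-s)-Q(W_{A(s)+1})$.

The process $\Psi$ is stationary. Since $W_{A(s)+1}\le Z(s)$, Step 1 gives $\epsilon\|\Psi(s)\|_2\le C$. By orthogonality and Campbell's formula, the sum in (30) has variance exactly $\rho s\,\mathbb E^0d^2$. So there are constants $\varsigma_n$ with

$$\big|\operatorname{sd}\hat Y(t)-\varsigma_n\sqrt t\,\big|\le C\qquad\text{for all }t>0.\tag{31}$$

Hence $\operatorname{sd}\hat Y(t)/\sqrt t$ varies by at most $2C/\sqrt T$ over $t\ge T$. Apply Step 2 at $T$ and let $T\to\infty$. This proves $R(Nt_n)\to w^{c,g}(\infty)$ when $t_n\to\infty$.

**Step 6: served customers.** We have $A_0(s)=Y(s)-\sum_{i\le A(s)}(V_i-1)\chi_i$. The new terms are martingale differences, so (30) and (31) have exact analogues for $A_0$. In particular, $I_0$ exists.

Replacing $\chi_i$ by one changes the scaled sum by a term of variance $2\theta\rho pt\to0$. Jointly with $\hat X$, the resulting sum converges to $\theta X^*+X^\perp$, and its second moment converges. Here $X^\perp$ is a Brownian motion with variance $2\theta(1-\theta)t$, independent of $(Z^*(0),X^*)$. By Lemma 2(a), it is independent of $Y^*$ as well. Therefore

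$$\epsilon^2\operatorname{Var}A_0(Nt)\to\operatorname{Var}\big(Y^*(t)-\theta X^*(t)\big)+2\theta(1-\theta)t .$$

Divide by $\epsilon^2\,\mathbb EA_0(Nt)=2(1-q)t/c_x^2$. Letting $t\to\infty$, using (17) and the analogue of (31), gives the second limit in (13). ∎

### A.6 Proofs of Theorem 3, Proposition 1 and Corollary 2

*Proof of Theorem 3.* Consider any sequence with $q_n\to0$ and $c_n=(\rho_n-1)/q_n\le M$. Automatically $c_n\ge-1$ and $p_n\le Cq_n$. Take $\delta_n=q_n$. By Helly's theorem, (12) holds along a subsequence for some $c$ and some nondecreasing right-continuous $g$. We show that $(c,g)$ is admissible.

Inequality (26) with $a=x/\epsilon$ gives $1\le(g(x)-c)^++C/x$ at continuity points. Hence $g(\infty)>c$.

Next, take expectations in (25) and use $m\le1-1/\rho$. This gives

$$\mathbb E^0\varrho\le q/\rho+(1-1/\rho)^+\le Cq .$$

If $a\ge2$ and $W\le a/2$, then $\varrho\ge(\xi^+\wedge1)^2/(2a)$. On $\{\chi=1\}$ we have $\xi=V-U$, and $(U,V)$ is independent of $(W,\chi)$. Since $V-U^\circ$ is nondegenerate with mean zero,

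$$\mathbb E^0\varrho\ge\frac\kappa a\big(\mathbb P^0(W\le a/2)-p\big).$$

Taking $a=2x/\epsilon$ gives $\mathbb P^0(\epsilon W\le x)\le Cx+p$. For a small fixed $x$ and large $n$, this is at most $1/2$. Then $F(x/\epsilon)\le2p\le Cq$, so $g(0)<\infty$.

Theorem 2 now applies and gives $\ell=1$. By (9), $\underline w_{c_n}\to\underline w_c$ uniformly. Together with (10), this shows that (14) holds eventually along the subsequence. No sequence of counterexamples with $q_n\to0$ can therefore exist.

For attainment, take $\rho_n=1+c\delta_n$ and $D\equiv\bar x/\epsilon_n$, with $\bar x$ as in (11). Then $\ell=1$ and $w^{c,g}=\underline w_c$. Theorem 2, inequality (9), and continuity of $\underline w_c$ on $[0,\infty]$ finish the proof. ∎

*Proof of Proposition 1.* We realize an arbitrary admissible pair $(c,g)$. Start from the possibly defective distribution function $\min\{1,\delta_ng(\epsilon_ny)\}$. Move all mass above $\delta_n^{-2}$, including any mass at infinity, to that point. Convolve with a smooth density on $[1,2]$, and call the result $G_n$. It satisfies (12).

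Set $F_n=(1-\delta_n^2)G_n+\delta_n^2\tilde G_n$. Choose $\tilde G_n$ smooth, with bounded density and full support, and equal to $\delta_n^{-2}\beta(\alpha_ny)^k$ near zero. Since $G_n$ has mean at most $\delta_n^{-2}+2$, the mean of $\tilde G_n$ can be chosen so that $F_n$ has mean $1/\alpha_n$. Then $F_n$ has the required parameters and still satisfies (12).

Now apply Theorem 2 to the pair with drift $c$, $\ell=1$, and profile $1+c'(1-u)$. ∎

*Proof of Corollary 2.* By the proof of Theorem 3, every sequence with $\rho\le1$ and $q\to0$ has a subsequence to which (13) applies with $c\le0$. Then $J\le1$, so

$$\int_0^1\Big(\frac uJ-\theta\Big)^2du\ge\int_\theta^1(u-\theta)^2\,du=\frac{(1-\theta)^3}3 .$$

Equality holds for $c=0$ and $J(u)=\min\{u/\theta,1\}$, and the preceding construction realizes this pair. Finally, $\theta(1-\theta)+(1-\theta)^3/3=(1-\theta^3)/3$. ∎

### A.7 Proof of Theorem 4

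We have $I_w^{\rm ab}(s)=R(s)\,\rho\,(I_a(s)+c_s^2)/(1-q)$. The first factor in (3), divided by $I_a(s)+c_s^2$, tends to one uniformly in $s$. For part 1 it remains to compare $R$ with the second factor.

**Critically loaded.** Take $\delta=\delta_\alpha$. Then (12) holds with $g(x)=x^k$ and $c=\lim\tilde c_\alpha$. For this $g$, both $\ell$ and $J(u)$ depend continuously on $c$. By (9) and Lemma 1, $w_{\tilde c_\alpha,k}\to w_{c,k}$ uniformly, and the limit is bounded away from zero. Theorem 2 gives the claim.

**Underloaded.** Take $\delta=1-\rho$. Then $F^\circ(\alpha x/\epsilon)/\delta=O(\alpha^{k-(k+1)\gamma})\to0$. Theorem 2 applies with $(c,g)=(-1,0)$, so $R\to1$ uniformly.

Also $\tilde c_\alpha\to-\infty$. For $g(x)=x^k$, equation (6) shows that $c/\ell\to-1$ as $c\to-\infty$. Hence $w_{\tilde c_\alpha,k}\to1$ uniformly, by (9) and (10).

**Overloaded.** We first bound the surrogate. For $g(x)=x^k$ and $c\ge1$, integrating (6) over $[1,2]$ gives $\ell\le Ce^{-c}$. Integrating $\pi'$ gives $\mathbb EZ^*(0)^k=c+\ell$. Since $u/J\le1$,

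$$w_{c,k}(\infty)\le\int_0^1\frac uJ\,du=\ell\,\mathbb EZ^*(0)\le Cce^{-c}.$$

We next bound the true variance from below. For each fixed $\alpha$, the drift $m$ is bounded above by a negative constant outside a bounded set. From that set the chain reaches zero in one step with probability bounded below, because $U$ is unbounded. Foster's criterion gives $\mathbb E_y\sigma\le C_\alpha(1+y)$, and the argument of Step 1 gives $\mathbb E^0W^2<\infty$. Thus (30) holds with $\Psi\in L^2$, and

$$I_w^{\rm ab}(\infty)=\frac{\rho\,\mathbb E^0d^2}{1-q}.$$

Inequality (26) with $a=\alpha^{-1/2}$ shows that $q\to0$, and hence $p\to0$. So $\mathbb P^0(W>1/\alpha)\le p/F^\circ(1)\to0$.

Put $y=2/\alpha$. On $\{W+V\le y<U\}$ the next state is zero, so $d=V\chi-Q(W)-(1-q)U$. Since $U$ is independent of $(W,V,\chi)$,

$$\mathbb E^0d^2\ge(1-q)^2\,\mathbb P^0(W+V\le y)\,\mathbb P(U>y)\operatorname{Var}(U\mid U>y).$$

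For the stated interarrival law, the last two factors have orders $y^{-4}$ and $y^2$. Therefore

$$\frac{I_w^{\rm ab}(\infty)}{I_w^{\rm RQ}(\infty)}\ge\frac{\kappa\,\alpha^2e^{\tilde c_\alpha}}{\tilde c_\alpha}.$$

Since $\tilde c_\alpha$ has order $\alpha^{\gamma-h}$, the right side exceeds $e^{\tilde c_\alpha/2}$ for small $\alpha$. ∎
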